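# A Short Proof of the Bounds Between the Population and Individual AUCs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For clustered data with fixed cluster sizes, the population AUC lies between two quadratic functions of the individual AUC and the probability of a tie. The existing proof discretizes the plane and estimates a fourfold sum. This note obtains the same bounds, for arbitrary distributions and with ties, from a one-line inequality among four real numbers. The argument also gives bounds for random cluster sizes. A direct proof of the joint asymptotic normality of the two AUC estimators is included.

keywords: AUC, clustered data, Hand's paradox, symmetrization

## 1 Introduction

The AUC measures how often a marker ranks a control observation below a case observation. When observations come in clusters, the control and the case may be taken from one cluster or from two. The first choice leads to the individual, or personalized, AUC and the second to the population AUC.

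The two can disagree, but with fixed cluster sizes the disagreement is limited. Theorem 3 of [7] shows, for example, that an individual AUC of 1/2 confines the population AUC to $[1/8,7/8]$. That theorem is taken here as the main result of [7]. Its proof approximates the joint distribution on a dyadic grid, bounds a fourfold sum term by term, passes to the limit, and then uses Jensen's inequality to go from pairs to clusters. The proof below needs none of these steps. It exchanges the case observations of two independent clusters and takes one expectation.

[9] estimates the population AUC and its variance nonparametrically. The manuscript [7] and the journal article [8] study the two cluster AUCs together. With one control and one case per cluster, their disagreement is the paradox of [4], which [3] discusses in terms of potential outcomes. [6] bounds the individual-level parameter for ordinal outcomes when both marginal distributions are given.

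The closest antecedent of the proof is in [7] itself. Discussing finitely supported distributions without ties, its Section 2.3 notes that two atoms above the diagonal, of masses $p$ and $q$, put product mass at least $pq$ above the diagonal. Lemma 2 below is a pointwise form of that observation which allows ties. Symmetrizing with an independent copy is a standard device. The contribution here is that the two together prove the whole theorem. Numbering and comparisons refer to [7]; I know of no other proof, but have not been able to examine the proofs in [8].

Section 2 gives the notation, an extremal example, the proof, and an extension to random cluster sizes. It also treats the other theorem of [7], on asymptotic normality. Section 3 concludes. Proofs of the two supplementary results follow the references.

## 2 Main

### 2.1 Setting and Notation

Braces denote indicators. For real $x,y$ the AUC kernel is $\psi(x,y)=\{x<y\}+\frac12\{x=y\}$. It is nonnegative and nondecreasing in $y$, and

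$$\psi(x,y)+\psi(y,x)=1,\qquad \psi(-x,-y)=1-\psi(x,y). \tag{1}$$

A cluster is a random vector $W=(X,Y,M,N)\sim P$. It consists of $M\ge1$ control observations $X$ and $N\ge 1$ case observations $Y$, where $M$ and $N$ have finite means. Dependence within a cluster is unrestricted. For IID clusters $W_1,W_2,\ldots$, write

$$\psi_{ij}=\sum_{k=1}^{M_i}\sum_{l=1}^{N_j}\psi(X_{ik},Y_{jl}).$$

The individual AUC, the population AUC, and the within-cluster probability of a tie are

$$\theta_{11}=E\left(\frac{\psi_{11}}{M_1N_1}\right),\qquad 
\theta_{12}=\frac{E\psi_{12}}{EM\,EN},\qquad 
\tau=E\left(\frac{\sum_{k,l}\{X_{1k}=Y_{1l}\}}{M_1N_1}\right).$$

By (1), negating every observation has the effect

$$(\theta_{11},\theta_{12},\tau)\mapsto(1-\theta_{11},\,1-\theta_{12},\,\tau). \tag{2}$$

From each cluster $i$, select one control $\xi_i$ and one case $\eta_i$ uniformly at random, all selections being independent given the clusters. The pairs $(\xi_i,\eta_i)$ are IID. Averaging over the selections gives

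$$P(\xi_1\le\eta_1)=\theta_{11}+\frac{\tau}{2},\qquad 
E\psi(\xi_1,\eta_2)=E\psi(\xi_2,\eta_1)=E\left(\frac{\psi_{12}}{M_1N_2}\right). \tag{3}$$

When $M$ and $N$ are constant, the last expectation is $\theta_{12}$.

### 2.2 Example

The following example, which adds ties to the extremal configurations of [7], shows how small the population AUC can be. Fix the cluster sizes and any $a,t,b\ge0$ with sum 1. Let $J$ be uniform on $1,\ldots,B$. Give all controls in a cluster the value $\xi$ and all cases the value $\eta$, where, with the alternative chosen independently of $J$,

$$(\xi,\eta)=\begin{cases}(J,\,J+\frac12)&\text{with probability }a,\\ (J,\,J)&\text{with probability }t,\\ (B+1,\,0)&\text{with probability }b.\end{cases}$$

Then $\theta_{11}=a+t/2$ and $\tau=t$, and every possible value of $(\theta_{11},\tau)$ arises this way. The kernel $\psi(\xi_1,\eta_2)$ vanishes if either cluster is of the third kind. Since $P(J_1\le J_2)=\frac12+\frac1{2B}$ and $E\psi(J_1,J_2)=\frac12$,

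$$\theta_{12}=(a+t)\left(a\left(\frac12+\frac1{2B}\right)+\frac t2\right)\to\frac12\left(\theta_{11}+\frac\tau2\right)^2\quad\text{as }B\to\infty. \tag{4}$$

### 2.3 Bounds when $M$ and $N$ are Constant

Consider first $M=N=1$ with no ties. Two independent clusters are both correctly ordered, $X_1<Y_1$ and $X_2<Y_2$, with probability $\theta_{11}^2$. On that event the smaller control lies below both cases, so $X_1<Y_2$ or $X_2<Y_1$. Each of these events has probability $\theta_{12}$. Therefore $\theta_{11}^2\le2\theta_{12}$.

The general proof is the same, with Lemma 2 accounting for ties and the random selections accounting for larger clusters.

**Theorem 1** ([7, Theorem 3]). *Let $(X,Y,M,N)\sim P$ with $M=m$ and $N=n$ constant, so that $\tau=\frac1{mn}\sum_{k,l}P(X_{1k}=Y_{1l})$. Then*

$$\frac12\left(\theta_{11}+\frac\tau2\right)^2\le\theta_{12}\le1-\frac12\left(1-\theta_{11}+\frac\tau2\right)^2.$$

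**Lemma 2.** *For all real $x_1,y_1,x_2,y_2$,*

$$\psi(x_1,y_2)+\psi(x_2,y_1)\ge\{x_1\le y_1\}\{x_2\le y_2\}.$$

*Proof of Lemma 2.* The left side is nonnegative, and if $x_1\le y_1$ and $x_2\le y_2$, monotonicity and (1) show that it is at least $\psi(x_1,x_2)+\psi(x_2,x_1)=1$. □

*Proof of Theorem 1.* By (3), Lemma 2, and the independence of the two clusters,

$$2\theta_{12}=E\big(\psi(\xi_1,\eta_2)+\psi(\xi_2,\eta_1)\big)\ge P(\xi_1\le\eta_1)\,P(\xi_2\le\eta_2)=\left(\theta_{11}+\frac\tau2\right)^2.$$

This is the lower bound. Applied to the negated observations, it becomes the upper bound by (2). □

The case $m=n=1$ is Lemma 4 of [7]. By (4) and (2), neither bound can be improved for any $m$, $n$, $\theta_{11}$ and $\tau$.

### 2.4 Bounds when $M$ and $N$ are Random

Constant cluster sizes were used only to identify the last term of (3) with $\theta_{12}$. Theorem 1 therefore holds for every $P$ if $\theta_{12}$ is replaced by $E(\psi_{12}/(M_1N_2))$, the alternative population AUC in equation (6) of [7]. For $\theta_{12}$ itself, it suffices to weight Lemma 2 before taking expectations.

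**Corollary 3.** *For any $P$ as in Section 2.1, let $w_i=\min(M_i/EM,\,N_i/EN)$. Then*

$$\frac12\big(E(w_1\{\xi_1\le\eta_1\})\big)^2\le\theta_{12}\le1-\frac12\big(E(w_1\{\xi_1\ge\eta_1\})\big)^2.$$

*In particular, with $\epsilon=E(1-w_1)_+$,*

$$\frac12\left(\theta_{11}+\frac\tau2-\epsilon\right)_+^2\le\theta_{12}\le1-\frac12\left(1-\theta_{11}+\frac\tau2-\epsilon\right)_+^2.$$

No independence between $(M,N)$ and $(X,Y)$ is assumed. For constant sizes $\epsilon=0$, and Theorem 1 is recovered.

### 2.5 Asymptotic Distribution of $(\hat\theta_{12},\hat\theta_{11})$

In this section $\psi_{ij}=\psi(X_i,Y_j)$ may be any real measurable kernel of the control and case vectors. Given $I$ clusters with average sizes $\bar M$ and $\bar N$, put

$$\phi_i=\frac{\psi_{ii}}{M_iN_i},\qquad\hat\theta_{11}=\frac1I\sum_i\phi_i,\qquad\hat\theta_{12}=\frac{\sum_{i\ne j}\psi_{ij}}{I^2\bar M\bar N}.$$

**Theorem 4** ([7, Theorem 5]). *Suppose $\psi_{12}$ and $\phi_1$ are square-integrable. Let $\Sigma$ be the covariance matrix of $(G_1,\phi_1)$, where*

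$$G_1=\frac{E(\psi_{12}+\psi_{21}\mid W_1)}{EM\,EN}-\theta_{12}\left(\frac{M_1}{EM}+\frac{N_1}{EN}\right),$$

*and suppose $\Sigma_{11}<\infty$. Then*

$$\sqrt I\,(\hat\theta_{12}-\theta_{12},\ \hat\theta_{11}-\theta_{11})\rightsquigarrow\mathcal N(0,\Sigma),$$

*and the covariance matrix of the left side converges to $\Sigma$.*

Since $EG_1=0$, the entries of $\Sigma$ are $EG_1^2$, $\operatorname{Var}(\phi_1)$ and $E(\phi_1G_1)$, which are the expressions in [7]. The hypotheses spell out the square-integrability assumed there, together with the finiteness of $\Sigma$ that the conclusion presupposes. For the AUC kernel they hold whenever $M$ and $N$ have finite variances.

The proof combines two classical devices, the linearization of a ratio estimator [2] and the projection of [5]. Centering the kernel first leaves a single U-statistic, in place of the trivariate limit and delta method of [7].

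## 3 Discussion/Conclusion

The bounds between the two AUCs come from one fact: if two clusters are each correctly ordered, exchanging their cases cannot make both incorrectly ordered. The square in Theorem 1 is the probability that both clusters are correctly ordered, counting ties. The factor 1/2 appears because the exchange produces two comparisons and guarantees only one. The bounds are best possible for constant cluster sizes. No such claim is made for Corollary 3 with a general distribution of sizes.

---

*Proof of Corollary 3.* Since $E(\psi(\xi_1,\eta_2)\mid W_1,W_2)=\psi_{12}/(M_1N_2)$,

$$\theta_{12}=E\left(\frac{M_1}{EM}\frac{N_2}{EN}\,\psi(\xi_1,\eta_2)\right)\ge E\big(w_1w_2\,\psi(\xi_1,\eta_2)\big).$$

Add the same inequality with the clusters interchanged. Lemma 2 and independence give

$$2\theta_{12}\ge E\big(w_1w_2\{\xi_1\le\eta_1\}\{\xi_2\le\eta_2\}\big)=\big(E(w_1\{\xi_1\le\eta_1\})\big)^2.$$

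The second lower bound follows from (3) and

$$w_1\{\xi_1\le\eta_1\}\ge\{\xi_1\le\eta_1\}-(1-w_1)_+,$$

the left side being nonnegative. Negating the observations leaves $w_1$ unchanged, so (2) gives both upper bounds. □

*Proof of Theorem 4.* Besides the law of large numbers and the central limit theorem, one standard fact is used. If nonnegative $Z_I\rightsquigarrow Z$ and $EZ_I\to EZ$, all these means being finite, then the $Z_I$ are uniformly integrable [1, Section 3]. Consequently

$$E|c_IZ_I|\to0\quad\text{whenever }|c_I|\le1\text{ and }c_I\to0\text{ in probability.} \tag{5}$$

Because $\psi_{12}$ is square-integrable and $M,N>0$, the condition $\Sigma_{11}<\infty$ implies that either $\theta_{12}=0$ or both $M$ and $N$ have finite variances. In either case

$$h_{ij}=\psi_{ij}-\theta_{12}M_iN_j,\qquad i\ne j,$$

is square-integrable with mean 0. For $i\neq j$ let

$$g_i=E(h_{ij}+h_{ji}\mid W_i)=EM\,EN\,G_i,\qquad r_{ij}=h_{ij}+h_{ji}-g_i-g_j.$$

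Then $E(r_{ij}\mid W_i)=E(r_{ij}\mid W_j)=0$. Two distinct pairs of indices share at most one index, so the $r_{ij}$ with $i<j$ are orthogonal. Also,

$$\sum_{i\ne j}h_{ij}=(I-1)\sum_ig_i+\sum_{i<j}r_{ij}.$$

Put

$$S_I=\frac1{\sqrt I}\sum_ig_i,\qquad Q_I=\frac1I\sum_iM_iN_i,\qquad T_I=\frac{Q_I}{I\bar M\bar N}.$$

Since $\hat\theta_{12}-\theta_{12}=\sum_{i\ne j}h_{ij}/(I^2\bar M\bar N)-\theta_{12}T_I$,

$$\sqrt I(\hat\theta_{12}-\theta_{12})-\frac1{\sqrt I}\sum_iG_i
=\left(\frac{1-1/I}{\bar M\bar N}-\frac1{EM\,EN}\right)S_I+\frac{\sum_{i<j}r_{ij}}{I^{3/2}\bar M\bar N}-\sqrt I\,\theta_{12}T_I.$$

Each term on the right tends to 0 in mean square, using $\bar M,\bar N\ge1$:

1. The coefficient of $S_I$ is bounded by 1 in absolute value and tends to 0 almost surely. The central limit theorem and $ES_I^2=Eg_1^2$ allow (5) with $Z_I=S_I^2$.
2. By orthogonality, the second term has mean square at most $I^{-3}\binom I2Er_{12}^2$.
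3. The third term vanishes if $\theta_{12}=0$. Otherwise $E(MN)<\infty$, and $0\le T_I\le\min(1,Q_I/I)$. Hence $T_I\to0$ almost surely and $IT_I^2\le T_IQ_I$. The law of large numbers allows (5) with $Z_I=Q_I$.

Thus $\sqrt I(\hat\theta_{12}-\theta_{12},\hat\theta_{11}-\theta_{11})$ differs from $I^{-1/2}\sum_i(G_i,\phi_i-\theta_{11})$ by a vector tending to 0 in mean square. The summands are IID with mean 0 and covariance matrix $\Sigma$, which gives both the normal limit and the convergence of the covariance matrix. □
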